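# How large must a summary be for regularized two-stage submodular maximization under streaming?

Claude

*Autonomous unpublished manuscript*

**Abstract** In regularized two-stage submodular maximization, one summary of a stream serves $m$ monotone submodular functions. Each function chooses at most $k$ elements of the summary and pays a modular cost, and the benchmark is the best summary of size $\ell$. We show that the best utility coefficient attainable in one pass by summaries of size $O(\ell)$ is $1/2$: for every $\varepsilon>0$, a deterministic algorithm obtains utility coefficient $1/2-\varepsilon$ and cost coefficient $1$ with a summary whose size is independent of $m$. Without costs, we determine the required size up to logarithmic factors. A summary of size $O(\ell\varepsilon^{-1}\log^2\varepsilon^{-1})$ suffices, and size $\Omega(\ell/\varepsilon)$ is necessary unless the memory is linear in the stream length. We also show that a summary of size exactly $\ell$ cannot reach $0.407$, which is below the ratio of the offline replacement greedy algorithm.

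**Keywords** submodular maximization, streaming model, two-stage, regularization, summary size, lower bounds

## 1 Introduction

A summary replaces a large data set by a few representative elements. Its quality is often measured by a submodular function, since an element adds less to a selection that is already rich [1].

Consider an image collection shared by many users. Each user wants a few images and has a private notion of which ones are useful. We would like one small pool from which the users can make their own selections. This is the two-stage model of Balkanski et al. [2]. Yang et al. [3] added a non-negative modular cost $c$ and studied the problem

$$\max_{S\subseteq\mathcal V,\ |S|\le \ell}G(S),\qquad G(S)=\frac1m\sum_{i\in[m]}\ \max_{T\subseteq S,\ |T|\le k}[f_i(T)-c(T)],\tag{1}$$

where the $n$ elements of $\mathcal V$ arrive one by one in an arbitrary order.

A streaming algorithm is usually judged by its passes, memory, update time and approximation ratio [4]. In the two-stage model the size of the summary is a further resource. A user cannot exceed the budget $k$, but a pool of size $O(\ell)$ still serves its purpose of shrinking the ground set. For one function without costs, the optimal one-pass ratio is $1/2$ [4, 5]. Treating each function separately preserves this ratio, but gives a pool of size $mk$. We ask how small a shared pool can be without losing quality.

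### 1.1 Our contributions

A *benchmark* is a set $O\subseteq\mathcal V$ with $|O|\le\ell$, together with sets $O_i\subseteq O$ with $|O_i|\le k$. Our algorithms return a summary $S$ and sets $T_i\subseteq S$ with $|T_i|\le k$ such that, for every benchmark,

$$\frac1m\sum_{i\in[m]}[f_i(T_i)-c(T_i)]\ \ge\ \frac{1-\varepsilon}{m}\sum_{i\in[m]}[\rho f_i(O_i)-r\,c(O_i)].\tag{2}$$

We call $\rho$ the utility coefficient and $r$ the cost coefficient. The one-pass results are as follows.

| Source | Summary size | Guarantee |
|---|---|---|
| [6], $c=0$ | $\ell$ | $\rho=1/6$ |
| [3], as stated there | $\ell$ | $(\rho,r)=(0.2996,1)$ |
| Theorem 1 | $O(\ell\varepsilon^{-1}\log^2\varepsilon^{-1})$ | $(1/2,16)$ or $(0.3819\ldots,1)$ |
| Theorem 2 | $O_\varepsilon(\ell)$ | $(1/2,1)$ |
| Theorem 3, $c=0$ | $C\ell$ | ratio $1/2-1/(20C)$ needs $\Omega(n)$ bits |
| Theorem 3, $c=0$ | $\ell$ | ratio $0.407$ needs $\Omega(n)$ bits |

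Thus, without costs, the best ratio for summaries of size $C\ell$ is $1/2-\widetilde\Theta(1/C)$. With costs, the best coefficient tends to $1/2$ as $C$ grows, and no finite $C$ attains it.

In our algorithms every function bids for the arriving element, and the element is kept when the average bid is large. The size of the summary is governed by the total of the winning bids. A function does not know its own optimal threshold, and bidding separately for about $1/\varepsilon$ thresholds would give a summary of size about $\ell/\varepsilon^2$. The main observation is that a candidate solution which has won large bids has enough slack to replace the candidates for nearby thresholds. Merging candidates in this way saves a factor of nearly $1/\varepsilon$.

Our algorithms enlarge the summary, as Theorem 3 shows they must. We do not determine the optimal ratio at size exactly $\ell$, and the constant in Theorem 2 is exponential in a power of $1/\varepsilon$.

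### 1.2 Related work

For one monotone submodular function under a cardinality constraint, the greedy algorithm has ratio $1-1/e$ [7]. Badanidiyuru et al. [4] obtained $1/2-\varepsilon$ in one pass. Feldman et al. [5] proved this optimal by hiding good sets among decoys on a shrinking universe, and the second phase of our hard instance is a variant of their construction. Hajiaghayi et al. [8] recently settled the one-pass ratios for one function under matroid and knapsack constraints.

For a regularized objective, the guarantee $(1-1/e,1)$ is attainable offline [9, 10]. In one pass, Kazemi et al. [11] and Nikolakaki et al. [12] obtained $((3-\sqrt5)/2,1)$ for one function. We use their idea of scaling the cost, as well as the scaling constants $2$ and $(3+\sqrt5)/2$.

For the two-stage problem, the offline replacement greedy algorithm of Stan et al. [13] has ratio $(1-e^{-2})/2\approx0.432$. Nikolaou et al. [14] studied an online learning version. Mitrovic et al. [6] gave the first streaming algorithm, and Yang et al. [3] extended it to costs. The value $0.2996$ is taken from Corollary 1 of [3], although the coefficient in Theorem 1 of that paper is below $1/6$ for all parameters. Our outer loop, which compares an average gain with a lazily guessed threshold, follows [4, 6]. Enlarged summaries for a single function are studied in [15, 16]. Our tracker uses a threshold proportional to its own value, as in [15, 17].

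**Organization.** Section 2 fixes notation. Section 3 describes the algorithms, and Section 4 analyzes them. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

Every $f_i$ is non-negative, monotone and submodular, and is given by a value oracle on sets of stored elements. We assume $f_i(\emptyset)=0$, since restoring a non-negative constant preserves (2). Write $f(P|T)=f(P\cup T)-f(T)$ and $x^+=\max\{x,0\}$.

Fix one function $f$ and a constant $\lambda\ge2$. Define the profit, the distorted value and the distorted gain by

$$h=f-c,\qquad \Phi=f-\lambda c,\qquad \Delta(P|T)=f(P|T)-\lambda c(P).$$

The gain $\Delta(P|T)$ is non-increasing in $T$ and subadditive over disjoint unions in $P$. Moreover $\Delta(P|\emptyset)=\Phi(P)$, and

$$\Phi(P)\le f(T)+\Delta(P|T),\qquad \lambda h(T)=(\lambda-1)f(T)+\Phi(T).\tag{3}$$

**Lemma 1.** Let $|Q|\le p$ and $0\le j\le p$, for integers $j$ and $p\ge 1$. For any $T$, one can find with $O(p)$ queries a set $Q'\subseteq Q$ such that $|Q'|\le j$ and $h(Q'|T)\ge (j/p)\,h(Q|T)$.

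*Proof.* Add the elements of $Q\setminus T$ to $T$ one by one and record their marginal profits. Pad this list with zeros to length $p$ and keep its $j$ largest entries. By submodularity, the corresponding elements gain at least the sum of these entries. ∎

## 3 Bid-based streaming algorithm

### 3.1 Bidders

A *bidder* for $f$ is a deterministic procedure that announces a bid $b(e)\in[0,\Phi(e)^+]$ for each arriving element $e$. It is then told whether $e$ is accepted, and it changes its state only upon acceptance. At the end it outputs at most $k$ accepted elements, whose profit we denote by $v$.

Let $S$ be the accepted set. Put $\bar b(e)=b(e)$ for $e\notin S$ and $\bar b(e)=0$ for $e\in S$, and extend $b$ and $\bar b$ additively to sets. The bidder is *$(\alpha,\Lambda,\varepsilon)$-good* if, for every stream and all acceptance decisions,

$$b(S)\le\Lambda v,\tag{4}$$

$$\alpha v\ge(1-\varepsilon)\,[\Phi(O)-\bar b(O)]\quad\text{for all }O\subseteq\mathcal V\text{ with }|O|\le k.\tag{5}$$

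Algorithm 1 combines $m$ such bidders.

**Algorithm 1** Bid-streaming

1. Set $s\leftarrow\lceil\Lambda\ell/\varepsilon\rceil$ and $\mu\leftarrow0$.
2. For each arriving element $e$:
   - Set $\mu\leftarrow\max\{\mu,\frac1m\sum_i\Phi_i(e)^+\}$.
   - Keep one copy for each power of two $\tau\in[\varepsilon\mu/(2\ell),\mu]$. A new copy has $S_\tau=\emptyset$ and $m$ fresh bidders.
   - In each copy with $|S_\tau|<s$, accept $e$ into $S_\tau$ if $\frac1m\sum_i b_i(e)\ge\tau$.
3. Return the set $S_\tau$ and the bidders' outputs for the copy of largest total profit. If there is no copy, return empty sets.

### 3.2 Runs and the tracker

A *run* is a pair $(T,t)$ consisting of a set and a threshold $t\ge0$. Its *surplus* on $e$ is $(\Delta(e|T)-t)^+$. When an accepted element is *offered* to a run, the run adds it if the surplus is positive. Our bidders keep several active runs, and **the bid is their largest surplus**. Hence, once an active run has processed $e$, whether $e$ was accepted or not,

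$$\Delta(e|T)\le t+\bar b(e).\tag{6}$$

Every set of a run is built from $\emptyset$ by additions of positive distorted gain, so $\Phi(T)\ge0$.

One run, the *tracker*, is always active. Its set $A$ starts empty and its threshold is $a/(4k)$, where $a=f(A)$. The *scale* $H$ is the least power of two with $H\ge a$. While $a=0$, we put $H=0$ and keep no other runs.

Let $N=2^R$ be the least power of two with $N\ge72/\varepsilon$. Let $Q_j$ consist of the last $jk$ elements added to $A$, or all of $A$ if it has fewer.

### 3.3 The merging bidder

Put $\theta_j=2^{j/N}$ for $j\in\mathbb Z$. The *window* is the set of indices $j$ with $H/32\le\theta_j<NH$. For $0\le p\le R$, a *cell of rank $p$* is a set $\{u2^p,\dots,(u+1)2^p-1\}$ with $u\in\mathbb Z$. The window is a union of $R+5$ cells of rank $R$.

The bidder maintains a partition of the window into cells. Each cell of the partition holds one run $(T,\theta_i/k)$, where $i$ belongs to the cell. The run carries a number called its *credit*, and it is active while $|T|<k$.

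**Algorithm 2** Update of the merging bidder when $e$ is accepted

1. Offer $e$ to the tracker and recompute $H$.
2. If $H$ has changed:
   - Make each index $j$ of the new window a cell of rank $0$, with threshold $\theta_j/k$ and credit $0$.
   - Give it a copy of the set of the old cell containing $j$, or $\emptyset$ if there is no such cell.
   - Offer $e$ to the active runs of the new cells.
3. Otherwise:
   - Offer $e$ to the active runs of the cells.
   - Choose one of these runs with the largest surplus, if there is any, and add that surplus to its credit.
   - While its cell has rank $p<R$ and its credit is at least $4\lambda H2^{p+1}/N$, let it take over the enclosing cell of rank $p+1$ and delete the other runs there. It keeps its set, threshold and credit.

At the end, the bidder extends each set $T$ by at most $k-|T|$ elements of $Q_8$, using Lemma 1. It outputs the most profitable of these extensions, the sets $T$ themselves, and $Q_1$.

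### 3.4 The pacing bidder

This bidder uses $\lambda=2$. Put $q=\max\{1,\lfloor k/N^3\rfloor\}$ and $L=8N^4$. The bidder keeps a tree for each power of two $K\in[H,NH]$. An accepted element is first offered to the tracker. Trees are then created or deleted according to the new scale, and the element is offered to their active runs.

In the tree for $K$, let $\delta=K/(Nk)$. Its nodes are sets, and its root is $\emptyset$. A node $T$ of depth less than $L$ with $|T|\le2k$ starts the $L$ runs $(T,j\delta)$, $j\in[L]$, each on its own copy of $T$. A run stops as soon as its $f$-value has grown by at least $q\delta$. Its set then becomes a child of $T$, whose runs start with the next element of the stream. Each addition raises $f$ by more than $\delta$, so a run adds at most $q$ elements.

At the end, the bidder reduces each node with more than $k$ elements to at most $k$ elements by Lemma 1. It outputs the most profitable of the resulting node sets and $Q_1$.

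## 4 Theoretical analysis

We first reduce the problem to a single function.

**Lemma 2.** Let $W$ be the maximum of $\frac1m\sum_i\Phi_i(O_i)$ over all benchmarks. With $(\alpha,\Lambda,\varepsilon)$-good bidders and $\alpha\ge2$, Algorithm 1 obtains average profit at least $(1-\varepsilon)^2W/\alpha$.

*Proof.* By subadditivity, the final value of $\mu$ satisfies $\mu\le W\le\ell\mu$. We may assume $W>0$. Let $\tau$ be the power of two in $(\varepsilon W/(2\ell),\varepsilon W/\ell]$. Its copy is created at some time and is never deleted. Elements that arrive before its creation have average bid below $\tau$, and a rejection changes no state. So the copy behaves as if it had seen the whole stream.

Let $v_i$ be the profit of bidder $i$ in this copy. If $|S_\tau|=s$, then (4) gives $\frac1m\sum_iv_i\ge s\tau/\Lambda\ge W/2$. Otherwise, every rejected element has average bid below $\tau$. Every benchmark then satisfies $\frac1m\sum_i\bar b_i(O_i)\le\ell\tau\le\varepsilon W$, and averaging (5) proves the claim. ∎

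The tracker gives coarse bounds that are used for both bidders.

**Lemma 3.** After each element, the following hold.

1. Every set $P$ of past elements satisfies $\Phi(P)-\bar b(P)\le(1+|P|/(4k))\,a$. In particular, this is at most $2H$ when $|P|\le4k$.
2. $h(Q_j)\ge(1-1/\lambda)(1-(4/5)^j)\,a$. In particular, $h(Q_1)\ge a/10\ge H/20$.
3. The tracker's surpluses on accepted elements sum to at most $H$. The bids on accepted elements that change the scale sum to at most $4H$.

*Proof.* The tracker's threshold never decreases, so part 1 follows from (3) and (6).

Each element added to $A$ satisfies $f(e|A)>f(A)/(4k)+\lambda c(e)$. As $(1+1/(4k))^k\ge5/4$, we get $f(A\setminus Q_j)\le(4/5)^ja$. The difference $a-f(A\setminus Q_j)$ is at most $f(Q_j)$ and at least $\lambda c(Q_j)$. This proves part 2.

The tracker's surpluses sum to at most $\Phi(A)\le H$. By part 1, an accepted element that raises the scale to $H'$ has bid at most $\Phi(e)^+\le2H'$. Summing over the scales gives part 3. ∎

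### 4.1 The merging bidder

For a set $T$ with $|T|<k$ and an index $j$, define the *deficit*

$$d_j(T)=\max_P\Big\{\Delta(P|T)-\frac{\theta_j|P|}{k}-\bar b(P)\Big\}\ \ge 0,$$

where $P$ ranges over the sets of at most $k$ past elements. For $|T|=k$ put $d_j(T)=0$. Define the *score*

$$z_j(T)=\Phi(T)-\frac{\theta_j|T|}{k}-(\lambda-1)\Big(d_j(T)-\frac{2\theta_j}{N}\Big).\tag{7}$$

A non-negative score means that $T$ can stand in for a run that has used the threshold $\theta_j/k$ from the start. Deficits and scores appear only in the analysis.

**Lemma 4.** After each element, consider any cell of the partition, with run $(T,\theta_i/k)$ and credit $\kappa$. Then

- (a) $z_i(T)\ge\kappa$;
- (b) $z_j(T)\ge0$ for every $j$ in the cell.

*Proof.* We first show that (a) implies (b). This is immediate at rank $0$. At rank $p\ge1$, put $y=2^p/N\le1$. The takeover rule gives $\kappa\ge4\lambda Hy$. Since $2^y-1\le y$, we also have $|\theta_i-\theta_j|\le y\min\{\theta_i,\theta_j\}$.

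Suppose $\theta_j>\theta_i$. Then $d_j(T)\le d_i(T)$, so only the second term of (7) can lower the score. From $z_i(T)\ge0$, Lemma 3 and $\theta_i<NH$ we obtain

$$\frac{\theta_i|T|}{k}\le\Phi(T)+\frac{2(\lambda-1)\theta_i}{N}\le2\lambda H.$$

Hence $z_j(T)\ge z_i(T)-2\lambda Hy\ge0$.

Suppose $\theta_j<\theta_i$. If $|T|<k$, let $P$ attain $d_j(T)$. As $d_j(T)\ge0$, Lemma 3 gives $\theta_j|P|/k\le\Phi(P)-\bar b(P)\le2H$. Therefore

$$d_j(T)-d_i(T)\le(\theta_i-\theta_j)|P|/k\le2Hy.$$

If $|T|=k$, both deficits are zero. In either case we also have $2(\theta_i-\theta_j)/N\le2Hy$. Hence $z_j(T)\ge z_i(T)-4(\lambda-1)Hy\ge0$.

We now prove (a) by induction over the stream. Let an active run process $e$, changing its set from $T$ to $T'\supseteq T$. For $P\ni e$, inequality (6) gives

$$\Delta(P|T')\le\Delta(P-e|T)+\theta_i/k+\bar b(e).$$

So $d_i$ does not increase. If $e$ is added, then $\Phi(T)-\theta_i|T|/k$ grows by the surplus. Thus the score grows by at least as much as the credit. The score of an inactive run is constant, and a takeover does not affect (a).

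It remains to check the runs created when the scale changes from $H_0$, just before $e$ is offered to them. Their credits are zero. An inherited set has non-negative score by (b). Any other index satisfies $\theta_j\ge NH_0$, so Lemma 3 gives $d_j(\emptyset)\le2H_0\le2\theta_j/N$. Hence $z_j(\emptyset)\ge0$. ∎

**Lemma 5.** The merging bidder satisfies (4) with $\Lambda=O(\lambda R^2)$.

*Proof.* Consider the period in which the scale has a fixed value $H'$. During this period the partition only becomes coarser, so each cell is held by at most one run over the whole period.

A run whose last cell has rank $p<R$ ends with credit below $8\lambda H'2^p/N$. The same bound holds for $p=R$, since the credit is at most $z_i(T)\le2\lambda H'$. The window contains $(R+5)N/2^p$ cells of rank $p$. So the credits given out during the period total at most $8\lambda H'(R+1)(R+5)$.

If an accepted element does not change the scale, its bid is at most the tracker's surplus plus the credit given for it. We sum over the scales and apply Lemma 3, obtaining $b(S)\le 5H+16\lambda H(R+1)(R+5)$. Finally, $H\le20v$. ∎

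**Lemma 6.** The merging bidder satisfies (5) for $\lambda=\alpha=(3+\sqrt5)/2$, and also for $\lambda=32$, $\alpha=2$.

*Proof.* Let $W=\Phi(O)-\bar b(O)$. We may assume $W>0$, and Lemma 3 gives $W\le5a/4$. Let $\theta=\theta_j$ be the largest grid value with $(\alpha+2/N)\theta\le W$. Then $\theta\ge(1-2/N)W/\alpha$. Since $(2\lambda+2)/N\le\varepsilon$, it suffices to prove $v\ge(1-2\lambda/N)\theta$.

If $\theta<H/32$, the set $Q_1$ has enough profit. Otherwise $j$ lies in the window, because $\theta<H$. Let $T$ be the set of its cell, so that $z_j(T)\ge0$. If $|T|=k$, then $h(T)\ge\Phi(T)\ge(1-2\lambda/N)\theta$.

Now let $x=|T|/k<1$. By (3) and the definition of the deficit, $W\le f(T)+\theta+d_j(T)$. Combining this with (3) and $z_j(T)\ge0$ yields

$$\lambda h(T)\ \ge\ (\lambda-1)\Big(f(T)+d_j(T)-\frac{2\theta}{N}\Big)+x\theta\ \ge\ (\lambda-1)(\alpha-1)\theta+x\theta.\tag{8}$$

For $\lambda=\alpha=(3+\sqrt5)/2$ we have $(\lambda-1)^2=\lambda$, and so $h(T)\ge\theta$.

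For $\lambda=32$ and $\alpha=2$, inequality (8) reads $h(T)\ge\theta-(1-x)\theta/32$. We may assume $h(T)<\theta$. Then $f(T)<32\theta/31$, by (3) and $\Phi(T)\ge0$. On the other hand, $a\ge4W/5\ge1.6\,\theta$, and Lemma 3 gives $h(Q_8)\ge0.806\,a$. Therefore

$$h(Q_8|T)\ge h(Q_8)-f(T)\ge(1.2896-32/31)\,\theta>\theta/4.$$

As $|Q_8|\le8k$, the extension of $T$ gains at least $(1-x)\theta/32$. Its profit is thus at least $\theta$. ∎

**Theorem 1.** For every $\varepsilon\in(0,1/2)$, a deterministic one-pass algorithm returns a summary of size $O(\ell\varepsilon^{-1}\log^2\varepsilon^{-1})$ satisfying (2) with $(\rho,r)=(1/2,16)$. The same holds with $(\rho,r)=((3-\sqrt5)/2,1)$.

*Proof.* Run Algorithm 1 with merging bidders and accuracy $\varepsilon/2$. Lemmas 2, 5 and 6 give (2) with $\rho=1/\alpha$ and $r=\lambda/\alpha$. The size bound follows from $\Lambda=O(\log^2\varepsilon^{-1})$. ∎

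### 4.2 The pacing bidder

To obtain $(\rho,r)=(1/2,1)$, we find a path in a tree along which elements are added at the pace at which the elements of $O$ arrive. Assume that the final scale $H$ is positive, and consider the tree for $K=H$. Fix $O$ with $|O|\le k$, and let $O'$ be the part of $O$ processed by this tree.

**Lemma 7.** Some node $T$ of this tree satisfies $|T|\le(1+2/N)k$ and

$$\Phi(O')-\bar b(O')\le f(T)+\Phi(T)+5H/N.\tag{9}$$

*Proof.* Recall that $k\delta=H/N$.

*Case 1: $k<N^3$.* Here $q=1$, so a run stops at its first addition. A run with threshold $L\delta\ge8H$ never stops, by Lemma 3.

Start at the root and treat the elements $o\in O'$ in order of arrival. At the current node $T$, let $j$ be the largest index whose run has stopped by the time $o$ has been processed, with $j=0$ if there is none. Run $j+1$ has processed $o$ and still has the set $T$. So (6) gives $\Delta(o|T)\le(j+1)\delta+\bar b(o)$.

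If $j\ge1$, move to the child created by run $j$, which raises $\Phi$ by at least $j\delta$. If $j=0$, stay at $T$. In both cases the current node exists before the next element of $O'$ arrives. The final node has at most $k$ elements and satisfies $\sum_{o\in O'}\Delta(o|T)\le\Phi(T)+k\delta+\bar b(O')$. Now (3) gives (9).

*Case 2: $k\ge N^3$.* Here $k/(2N^3)\le q\le k/N^3$. We maintain a node $T$, a *lead* $y\ge0$, and a *settled* prefix of $O'$, such that all unsettled elements arrive after $T$ is created. Initially $T=\emptyset$, $y=0$, and nothing is settled.

In one step, put $t=(1+\lfloor y/q\rfloor)\delta$. Let $P$ consist of the next $q$ unsettled elements, or all of them if fewer remain.

- If the run $(T,t)$ has stopped by the time the last element of $P$ has been processed, move to its child. Settle the elements of $P$ that the run processed.
- Otherwise, stay at $T$ and settle all of $P$. Record the set $B$ of elements that the run had added by that time. It satisfies $f(B|T)<q\delta$.

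Let $u\le q$ be the increase of $|T|$ in this step, and let $\sigma\le q$ be the number of newly settled elements. The new lead is $y'=(y+u-\sigma)^+$. We finish when all of $O'$ is settled or the depth reaches $L$. Throughout, $|T|\le k+y$.

We use the usual quadratic potential for a queue. We have $\delta y/q\le t\le\delta y/q+\delta$ and $y'^2\le y^2+2y(u-\sigma)+q(u+\sigma)$. Hence

$$t(u-\sigma)\ \ge\ \frac{\delta}{2q}(y'^2-y^2)-\frac\delta2(u+3\sigma).$$

Each step raises $\Phi(T)$ by at least $tu$. Summing over the steps so far, we get

$$\Phi(T)\ \ge\ \sum t\sigma+\frac{\delta y^2}{2q}-\frac\delta2(|T|+3k).\tag{10}$$

We claim that $y\le2k/N$ after every step. If this holds before a step, then $|T|\le2k$ after it, and Lemma 3 gives $\Phi(T)\le3H/2$. So (10) yields $\delta y^2/(2q)\le2H$. As $\delta/q\ge N^2H/k^2$, the claim follows. Consequently $|T|\le(1+2/N)k$ and $t\le(1+4N^2)\delta\le L\delta$, so every run we have used exists.

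If the depth reaches $L$, then $f(T)\ge Lq\delta\ge4H$, and (9) follows from Lemma 3. Otherwise, let $T^+$ be the union of the final node and all recorded sets $B$. There are at most $k/q+1$ recorded sets, so $f(T^+)\le f(T)+2k\delta$. By (6), an element $o$ settled at threshold $t$ has $\Delta(o|T^+)\le t+\bar b(o)$. Using (3) and (10), we conclude that

$$\Phi(O')-\bar b(O')\le f(T^+)+\sum t\sigma\le f(T)+\Phi(T)+4.5\,k\delta.\qquad∎$$

**Theorem 2.** For every $\varepsilon\in(0,1/2)$, a deterministic one-pass algorithm returns a summary of size $\ell\cdot\exp(O(\varepsilon^{-4}\log\varepsilon^{-1}))$ satisfying (2) with $(\rho,r)=(1/2,1)$.

*Proof.* We show that the pacing bidder is good with $\alpha=2$. If $H=0$, then (4) and (5) follow from Lemma 3, so let $H>0$.

Before the tree for $K=H$ was created, the scale was below $H/N$. Lemma 3 therefore gives $\Phi(O\setminus O')-\bar b(O\setminus O')\le2H/N$. Take the node $T$ of Lemma 7. We have $f(T)+\Phi(T)=2h(T)$, and Lemma 1 gives $h(T)\le(1+2/N)v$. Together with $H\le20v$, this yields

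$$\Phi(O)-\bar b(O)\le2h(T)+7H/N\le2(1+72/N)v,$$

which implies (5).

The tree for $K$ has at most $L^{L+1}$ runs, each with at most $3k$ elements. The surpluses of the elements added by one run sum to at most the $\Phi$-value of its set. This is at most $2K$ by Lemma 3. We sum over the powers of two $K\le NH$ and use part 3 of Lemma 3, obtaining $b(S)\le5H+4NHL^{L+1}$. So (4) holds with $\Lambda=O(NL^{L+1})$. Lemma 2, with accuracy $\varepsilon/2$, completes the proof. ∎

**Corollary 1.** Let $s$ be the bound on the summary size. Both algorithms store $O(s\log(\ell/\varepsilon))$ elements. For fixed $\varepsilon$, they use $O(m(\ell+k)\log 2\ell)$ further words and make $O(m\log 2\ell)$ queries per element. In Theorem 1 the dependence on $1/\varepsilon$ is polynomial.

*Proof.* There are $O(\log(\ell/\varepsilon))$ copies. A merging bidder has $O(NR)$ runs, and a pacing bidder has $O(RL^{L+1})$. Each run needs $O(1)$ queries per element. The tracker refers to at most $s$ elements, and every other run to at most $3k$. ∎

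## 5 Lower bound on the summary size

In this section $c=0$, and each $f_i$ is the covered fraction of a finite universe $U$. An element consists of $m$ subsets of $U$, one for each function, and is named by its position in the stream. The algorithm reads each element in full, has unlimited computation and randomness, and keeps $M$ bits between arrivals. It outputs at most $s=\lfloor C\ell\rfloor$ positions, where $C\ge1$.

Each function in the construction may be completed early, at a time the algorithm cannot predict. If it is not, a more valuable instance follows and competes for the same $k$ places.

**Parameters.** Fix $X>0$ and a rational $w\in(0,1)$, and let $U'\subset U$ have size $w|U|$. Put

$$p(x)=\int_x^Xe^{-(1+C)y}\,dy.$$

For a small $\eta>0$, define $\xi_0=0$ and $\xi_j=\min\{X,\ \xi_{j-1}+\eta/p(\xi_{j-1})\}$, stopping at $\xi_K=X$. Put $\omega_j=\xi_j-\xi_{j-1}$ and $\pi_j=1-e^{-\omega_j}$. Let $\ell=k(K+1)$ and $\gamma=k^{-1/2}$.

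**Planted elements.** There are $\ell$ rounds, each with one planted element. The subsets of the planted elements are generated as follows, independently for each function. The function is initially *open*. Once it is *closed*, all its later subsets are empty.

- The first phase consists of $K$ *trials* of $k$ rounds each. For an open function, trial $j$ succeeds with probability $\pi_j$. On success, each point of $U'$ is assigned independently and uniformly to one of the $k$ planted elements of the trial, and the function closes after the trial. On failure, these $k$ subsets are empty.
- The second phase consists of $k$ rounds. Each point of $U$ has an independent uniform birth round in $[k]$. It is *alive* from that round up to and including the first round in which a planted element covers it. For an open function, the planted element of a round contains each alive point independently with probability $\gamma$.

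**The stream.** A *stage* is a whole trial or a single round of the second phase. Each round has $\nu$ elements, so $n=\ell\nu$. The planted element occupies an independent uniform position in its round. The other elements are *decoys*. They are drawn independently from the law of that planted element, conditioned on the births and on the planted elements of earlier stages.

In particular, for an open function, a decoy in trial $j$ is *live* with probability $\pi_j$ and is otherwise empty. A live decoy contains each point of $U'$ independently with probability $1/k$.

Let $g_i(I)=\max_{T\subseteq I,|T|\le k}f_i(T)$, and define

$$\psi=1-\min_{0\le z\le1}\frac{1-w+we^{-z}}{2-z},$$

$$V_{\rm opt}=w(1-e^{-X})+e^{-X},\qquad V_{\rm dec}=w\int_0^Xe^{-x}(1-e^{-Cx})\,dx+e^{-X}\psi.$$

**Lemma 8.** For every $\zeta>0$, there are $\eta$, $k$ and $|U|$, independent of $\nu$ and $m$, with the following properties. The planted set $O$ has $\mathbb E\,g_i(O)\ge V_{\rm opt}-\zeta$. Given the planted positions, every fixed set $I$ of at most $s$ decoy positions has $\mathbb E\,g_i(I)\le V_{\rm dec}+\zeta$.

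*Proof.* Some trial succeeds with probability $1-e^{-X}$, and then its $k$ planted elements cover $U'$. Otherwise, the $k$ planted elements of the second phase miss a given point with probability at most $\frac1k\sum_{j\ge1}(1-\gamma)^j\le\gamma$. This proves the first claim for large $k$.

*A trial succeeds.* Let $I$ have $kx_j$ positions in trial $j$, so that $\sum_jx_j\le C(K+1)$. Represent the outcome by an exponential variable $\xi$ of mean one, with success in trial $j$ when $\xi_{j-1}<\xi\le\xi_j$. Since $(1-\pi_j/k)^k\ge e^{-\omega_j}$, the conditional expectation of $f_i(I)$ given $\xi\le X$ is at most $w(1-e^{-Y(\xi)})$, where

$$Y(x)=\sum_{j:\ \xi_{j-1}<x}\omega_jx_j.$$

By concavity, $1-e^{-Y(x)}\le1-e^{-Cx}+e^{-Cx}(Y(x)-Cx)$. Moreover,

$$\int_0^Xe^{-(1+C)x}(Y(x)-Cx)\,dx=\sum_jx_j\,\omega_j\,p(\xi_{j-1})-C\int_0^Xp\ \le\ C\Big(\eta(K+1)-\int_0^Xp\Big).\tag{11}$$

As $p(x)\ge(X-x)e^{-(1+C)X}$, every step satisfies $\omega_j^2\le\eta e^{(1+C)X}$. So the Riemann sum $\sum_j\omega_jp(\xi_{j-1})$ tends to $\int_0^Xp$ as $\eta\to0$. This sum lies between $\eta(K-1)$ and $\eta K$, and hence the right side of (11) tends to zero. For small $\eta$, successful trials thus contribute at most the first term of $V_{\rm dec}$ plus $\zeta/2$.

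*No trial succeeds.* This has probability $e^{-X}$. Condition also on which trial decoys are live. Fix $T\subseteq I$ with $zk$ live trial decoys and $yk$ decoys of the second phase, where $y+z\le1$.

Extend the lifetime $D$ of a point beyond round $k$ if necessary. Then $D$ is geometric with parameter $\gamma$ and is independent of the birth round. Given $D$, the expected number of decoys of $T$ in rounds where the point is alive is at most $Dy$. By Jensen's inequality, these decoys all miss the point with probability at least

$$\mathbb E(1-\gamma)^{Dy}=\frac{\gamma(1-\gamma)^y}{1-(1-\gamma)^{1+y}}\ge\frac{1-\gamma}{1+y}.$$

Independently, the trial decoys miss a point of $U'$ with probability $(1-1/k)^{zk}\ge(1-1/k)e^{-z}$. Therefore $\mathbb Ef_i(T)\le\psi+2\gamma$.

Under our conditioning, the points are covered independently. There are at most $2^s$ choices of $T$, and $s$ does not depend on $|U|$. By Hoeffding's inequality and a union bound, $\mathbb E\,g_i(I)\le\psi+3\gamma$ in this case when $|U|$ is large. We choose first $\eta$, then $k$ with $3\gamma\le\zeta/2$, and finally $|U|$. ∎

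The next lemma applies the standard information argument for the Index problem once per round.

**Lemma 9.** The output contains a planted position with probability at most $s/\nu+\ell\sqrt{M/\nu}$.

*Proof.* In experiment $t$, the planted elements of rounds $1,\dots,t$ are replaced in the stream by fresh decoys. They are still generated, and they still determine the laws of later stages. Experiment $0$ is the real one. In experiment $\ell$, the output is independent of the planted positions, so it contains one with probability at most $s/\nu$.

Compare experiments $t-1$ and $t$. Let $\mathcal H$ consist of the algorithm's random string, the stream and planted positions before round $t$, the births, and the planted elements of earlier stages. No planted element of the current stage has been shown before round $t$. Hence, given $\mathcal H$, the elements $E_1,\dots,E_\nu$ of round $t$ are independent and identically distributed in both experiments.

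Let $J$ be the planted position of this round, and let $Z$ be the memory after the round. By independence, the mutual information satisfies

$$\mathrm I(E_J;Z\mid J,\mathcal H)=\frac1\nu\sum_{j}\mathrm I(E_j;Z\mid\mathcal H)\le\frac M\nu.$$

The planted element $o_t$ equals $E_J$ in experiment $t-1$. In experiment $t$ it is a conditionally independent copy. By Pinsker's inequality, the two laws of $(\mathcal H,J,Z,o_t)$ are within total variation distance $\sqrt{M/\nu}$. The remaining planted elements, the later rounds and the output are generated from this tuple by the same rule in both experiments. Summing the distances over $t$ proves the lemma. ∎

**Theorem 3.** For every $C\ge1$ there are constants $k$ and $\ell$ such that the following holds for instances with $c=0$ and $m=O(\log n)$ coverage functions. Suppose that a randomized one-pass algorithm outputs at most $C\ell$ elements and guarantees

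$$\mathbb E\,G(S)\ge\Big(\frac12-\frac1{20C}\Big)\max_{|O|\le\ell}G(O).$$

Then it uses $\Omega(n)$ bits of memory. For $C=1$, the same conclusion holds for the factor $0.407$.

*Proof.* Fix $\zeta>0$ and the constants of Lemma 8. Given the planted positions, the values $g_i(I)\in[0,1]$ are independent over $i$. There are at most $(n+1)^s$ sets $I$. Take $m=\lceil s\zeta^{-2}\ln(n+1)\rceil$. By Hoeffding's inequality, with probability $1-o(1)$ every set of at most $s$ decoys has $G(I)\le V_{\rm dec}+2\zeta$. Lemma 9 now gives

$$\mathbb E\,G(S)\le V_{\rm dec}+2\zeta+\ell\sqrt{M/\nu}+o(1).$$

The expected optimum is at least $V_{\rm opt}-\zeta$. So, for small $\zeta$, any fixed ratio above $V_{\rm dec}/V_{\rm opt}$ forces $M=\Omega(\nu)=\Omega(n)$. It remains to choose $w$ and $X$.

For general $C$, take $w=1/2$ and $X=(\ln2)/C$. From $e^{-z}\ge1-z$ we get $\psi=1/2$, and so

$$\frac{V_{\rm opt}}2-V_{\rm dec}=\frac12\int_0^Xe^{-x}\Big(e^{-Cx}-\frac12\Big)dx\ \ge\ \frac{e^{-X}(1-\ln2)}{4C}.$$

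Since $e^{-X}\ge1/2$, we have $V_{\rm opt}\le\frac32e^{-X}$. Therefore

$$\frac{V_{\rm dec}}{V_{\rm opt}}\le\frac12-\frac{1-\ln2}{6C}<\frac12-\frac1{20C}.$$

For $C=1$, take $w=2/3$ and $X=\ln(5/2)$, so that $V_{\rm opt}=0.8$. The minimum of $2e^{-z}+1.459z$ is $1.459(1+\ln(2/1.459))>1.918$. Hence $1+2e^{-z}\ge1.459(2-z)$, which gives $\psi<0.5137$. Thus $V_{\rm dec}<0.12+0.4\cdot0.5137$ and $V_{\rm dec}/V_{\rm opt}<0.407$. ∎

Each element of these instances is described by $O(\log n)$ bits. So the bound also excludes value-oracle algorithms that store $o(n/\log n)$ elements and words. Taking $C=1/(20\varepsilon)$ and using Theorem 1, we obtain the following.

**Corollary 2.** Let $c=0$ and $0<\varepsilon\le1/20$. For one-pass algorithms with memory polynomial in $k$, $\ell$, $m$ and $\log n$, the worst-case summary size needed for ratio $1/2-\varepsilon$ is more than $\ell/(20\varepsilon)$ and at most $O(\ell\varepsilon^{-1}\log^2\varepsilon^{-1})$.

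## 6 Conclusion

In one pass, a shared summary of size $O_\varepsilon(\ell)$ serves any number of regularized submodular functions with utility coefficient $1/2-\varepsilon$. Without costs, the necessary enlargement of the summary is $\widetilde\Theta(1/\varepsilon)$, and without enlargement the ratio stays below $0.407$. Two questions remain open. The first is the optimal ratio at size exactly $\ell$. The second is whether the guarantee $(1/2-\varepsilon,1)$ is possible with an enlargement polynomial in $1/\varepsilon$.
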